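\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Mb}{\mathcal{M}_\beta}
\newcommand{\Cb}{\mathcal{C}_\beta}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}

\title{One particle determines the swarm in consensus based sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus based sampling (CBS), and the form of consensus based optimization that it contains, evolve $J$ particles whose noise is scaled by a weighted covariance matrix. By propagation of chaos, the trajectories become independent as $J\to\infty$. We ask how much one trajectory reveals about the others when $J$ is finite, and show that in dimension $d\ge2$ it reveals all of them. The path of one particle on an arbitrarily short time interval almost surely determines the number of particles, their positions on that interval, and the differences of their costs. The reconstruction uses no knowledge of the cost function, the parameters or the initial law. The cost only has to be locally Lipschitz with a gradient that is nonzero almost everywhere. The proof rests on an identity that expresses the weighted moments at inverse temperature $2\beta$ through covariations of those at inverse temperature $\beta$, and in which the gradient of the cost cancels. As a consequence, one particle generates the filtration of all $J$ driving Brownian motions. We also prove a conditional H\"older stability estimate, and show that the theorem fails for costs with a plateau and for $d=1$.
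\end{abstract}

\section{Introduction}
Consensus based methods use a swarm of interacting particles to minimize a cost function $f:\R^d\to\R$, or to sample approximately from the density proportional to $e^{-f}$. They need only evaluations of $f$, which makes them attractive when $f$ is nonsmooth or given as a black box. In consensus based optimization (CBO), introduced in \cite{cbo}, the particles are attracted to a weighted average that favors positions of low cost. For an inverse temperature $\beta>0$ and a probability measure $\eta$, this average and the corresponding covariance are
\[
\Mb(\eta):=\frac{\int z\,e^{-\beta f(z)}\,\dd\eta(z)}{\int e^{-\beta f(z)}\,\dd\eta(z)},\qquad
\Cb(\eta):=\frac{\int (z-\Mb(\eta))^{\otimes2}\,e^{-\beta f(z)}\,\dd\eta(z)}{\int e^{-\beta f(z)}\,\dd\eta(z)}.
\]
Consensus based sampling (CBS) \cite{cbs} uses the covariance to scale the noise. The particles solve
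\begin{equation}\label{eq:sde}
\dd\theta^j_t=-\big(\theta^j_t-\Mb(\rho^J_t)\big)\,\dd t+\sqrt{2\lambda^{-1}\Cb(\rho^J_t)}\,\dd W^j_t,\qquad \rho^J_t:=\frac1J\sum_{j=1}^J\delta_{\theta^j_t},
\end{equation}
with independent Brownian motions $W^1,\dots,W^J$. The choice $\lambda=1$ gives an optimizer and $\lambda=(1+\beta)^{-1}$ a sampler. We allow every $\lambda>0$.

\subsection{The information in a single trajectory}
Ko\ss, Weissmann and Zech \cite{kwz} proved that, for i.i.d.\ initial data and under suitable assumptions, $\rho^J_t$ converges as $J\to\infty$ to the law $\rho_t$ of the McKean--Vlasov process
\begin{equation}\label{eq:mckean}
\dd\bar\theta_t=-\big(\bar\theta_t-\Mb(\rho_t)\big)\,\dd t+\sqrt{2\lambda^{-1}\Cb(\rho_t)}\,\dd W_t .
\end{equation}
They distinguish this pointwise convergence from pathwise convergence, which concerns entire trajectories and was obtained in \cite{ghv}. In the limit, one trajectory says nothing about another, and it says little about $f$. For example, if $\rho_0=\mathcal N(0,\Id)$, every cost with $\Mb(\rho_0)=0$ and $\Cb(\rho_0)=\lambda\,\Id$ leads to the same stationary Ornstein--Uhlenbeck process.

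We ask the corresponding question before the limit is taken:
\begin{quote}
\emph{An observer sees the trajectory of one particle of \eqref{eq:sde}, and knows neither $f$ nor $J$. What can the observer learn about the rest of the swarm?}
\end{quote}
The quadratic variation of the trajectory gives the matrix $2\lambda^{-1}\Cb(\rho^J_t)$. These are $d(d+1)/2$ numbers, while the hidden particles have $(J-1)d$ coordinates. One can take covariations of these numbers again, but they involve $\nabla f$ at the hidden positions. This gradient is unknown, and for a Lipschitz cost it is merely measurable, so the procedure appears to stop there. We show that suitable combinations of covariations contain no gradient, and that they suffice to recover the entire swarm.

\subsection{Related Work}
The mean field limit of CBO was established by compactness in \cite{hq}, and this approach was extended to \eqref{eq:sde} in \cite{kwz}. Gerber, Hoffmann and Vaes \cite{ghv} proved pathwise Wasserstein chaos with rate $J^{-1/2}$ for both methods.

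Stronger notions of chaos are known for other systems. If the noise is nondegenerate and the interaction enters only the drift, trajectories become independent in total variation \cite{lacker18}, with sharp rates in \cite{lacker23,al}. For bounded drifts, Girsanov's theorem then makes the joint law of the paths equivalent to a product measure, so no particle determines another. For interacting diffusion coefficients on the torus, sharp entropy bounds at fixed times are given in \cite{ggp}. Inference from a single particle has been studied with the aim of estimating model parameters over long times, see \cite{skp}.

The idea of extracting further observations from a quadratic variation is known from filtering with perfect observations or signal dependent noise \cite{jl,ckx}, and from Yor's study of the filtrations of quadratic Brownian martingales \cite{yor}. It is a stochastic analogue of the repeated differentiation used in nonlinear observability \cite{hk}. In those works the model is known and smooth. We are not aware of an earlier result that recovers a mean field particle system, of unknown size and with unknown interaction, from one trajectory.

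We define covariations by regularization as in \cite{rv}. For covariations of Sobolev functions of Brownian motion, see \cite{fp}. The logarithm of the covariance determinant was used to exclude degeneracy of an ensemble in \cite{aldi}. The last step of our reconstruction follows the principle of Graeffe's root squaring method.

\subsection{Our contribution}
For $d\ge2$ we construct a single map, independent of $f$, $J$, $\beta$, $\lambda$ and the initial law, which recovers all positions and all rescaled cost differences from the path of one particle (Theorem~\ref{thm:main}). The main new tool is the doubling identity of Lemma~\ref{lem:double}.

We deduce an exact formula for the conditional law of one trajectory given another, and identify the filtration of one particle (Corollary~\ref{cor:paths}). For $C^2$ costs the reconstruction is H\"older stable under a priori bounds, which gives a polynomial rate from finitely many observations (Theorem~\ref{thm:stable}). Proposition~\ref{prop:sharp} shows that neither plateaus nor $d=1$ can be allowed.

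\paragraph{Structure} Section~\ref{sec:paths} collects path properties of \eqref{eq:sde}. Section~\ref{sec:rec} contains the reconstruction, and Section~\ref{sec:cons} its consequences and limits. The main part explains the steps and assembles them. The remaining proofs are in the appendix.

\paragraph{Notation} A configuration is a point $x=(x^1,\dots,x^J)\in\R^{Jd}$, and $\theta_t=(\theta^1_t,\dots,\theta^J_t)$. The open set of configurations that affinely span $\R^d$ is denoted by $\cO$. We write $M(x)$ and $C(x)$ for $\Mb$ and $\Cb$ of the empirical measure of $x$, and set
\[
\kappa:=\frac2\lambda,\qquad A:=\kappa C,\qquad y:=x^1-M,\qquad v_j:=-\beta\nabla f(x^j),
\]
\[
\omega_j:=e^{-\beta(f(x^j)-f(x^1))},\qquad p:=\Big(\sum_{j=1}^J\omega_j\Big)^{-1}.
\]
Thus $p\in(0,1)$ is the normalized weight of the first particle, and $A\succ0$ exactly on $\cO$. The block diagonal matrix with $J$ blocks $A$ is $\bA$. The gradient in $x^j$ is $\nabla_j$, and $\partial_e:=e\cdot\nabla_1$ for $e\in\R^d$. We write $a\otimes b=ab^\top$ and $a^{\otimes2}=a\otimes a$. The space of polynomials on $\R^d$ of degree at most two is $\Pi_2$. The letters $c$ and $K$ denote positive constants that may change between lines.

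\section{Path Properties of the Particle Approximation}\label{sec:paths}
Unless stated otherwise, $d\ge2$. We make the following assumptions.

\begin{assumption}\label{asp:f}
The cost function $f:\R^d\to\R$ satisfies:
\begin{enumerate}
\item $f$ is locally Lipschitz continuous.
\item $\nabla f\neq0$ Lebesgue almost everywhere.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{asp:init}
The initial configuration $\theta_0$ is independent of the Brownian motions, and $\theta_0\in\cO$ almost surely.
\end{assumption}

A \emph{model} is a choice of $J$, $\beta$, $\lambda$, $f$ and the law of $\theta_0$ satisfying both assumptions. No growth or moment condition is imposed, and every nonconstant real analytic cost is allowed. Assumption~\ref{asp:init} forces $J\ge d+1$; smaller ensembles are treated in Remark~\ref{rem:small}. For locally Lipschitz $f$, the system \eqref{eq:sde} has a unique global strong solution \cite[Theorem~2.2]{ghv}.

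The first lemma shows that the diffusion never degenerates.

\begin{lemma}\label{lem:nondeg}
Let $d\ge1$, let $f$ be locally Lipschitz and let Assumption~\ref{asp:init} hold. Almost surely, $\theta_t\in\cO$ for all $t\ge0$. If $N\subset\R^{Jd}$ is a Lebesgue null set, then almost surely $\theta_t\notin N$ for almost every $t$.
\end{lemma}

We call $x\in\cO$ \emph{generic} if $f$ is differentiable at every $x^j$, the weights $\omega_1,\dots,\omega_J$ are pairwise distinct, and
\[
v_1\ne0,\qquad y\neq0,\qquad 2+v_1\cdot y\neq0 .
\]
The last condition is needed only for $d=2$.

\begin{lemma}\label{lem:generic}
In every model, almost surely $\theta_t$ is generic for almost every $t$.
\end{lemma}

The next lemma will let us pass from unlabelled positions to trajectories.

\begin{lemma}\label{lem:collision}
In every model with almost surely distinct initial positions, almost surely $\theta^i_t\ne\theta^j_t$ for all $i\ne j$ and $t\ge0$.
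\end{lemma}

For locally Lipschitz functions $F,G:\cO\to\R$ we define, almost everywhere,
\[
\Gamma(F,G):=\sum_{j=1}^J\nabla_jF\cdot A\nabla_jG,\qquad
\Gamma^\perp(F,G):=\sum_{j=2}^J\nabla_jF\cdot A\nabla_jG .
\]
The process $F(\theta_t)$ need not be a semimartingale. Nevertheless its covariations exist. We need almost sure convergence along a fixed sequence, because the observer cannot choose a subsequence that depends on the model.

\begin{proposition}\label{prop:bracket}
Let $D_h(r):=h^{-1/2}(\theta_{r+h}-\theta_r)$ and $T>0$. In every model there is an almost surely finite $R$ such that for all $h=2^{-n}$, $n\in\mathbb N$,
\begin{equation}\label{eq:increments}
\int_0^T|D_h(r)|^4\,\dd r\le R,\qquad
\sup_{t\le T}\Big|\int_0^t\big(D_h(r)^{\otimes2}-\bA(\theta_r)\big)\,\dd r\Big|\le Rh^{1/4}.
\end{equation}
If $F,G:\cO\to\R$ are locally Lipschitz, then almost surely, for all $0\le s<t$,
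\begin{equation}\label{eq:bracket}
\lim_{h=2^{-n}\to0}\ \frac1h\int_s^t\big(F(\theta_{r+h})-F(\theta_r)\big)\big(G(\theta_{r+h})-G(\theta_r)\big)\,\dd r=\int_s^t\Gamma(F,G)(\theta_r)\,\dd r .
\end{equation}
\end{proposition}

\section{Reconstruction of the Swarm}\label{sec:rec}
Fix a compact interval $I\subset[0,\infty)$ of positive length. The observer is given $\theta^1|_I$. The labels of the other particles have no effect on this path, so the object to be recovered is the counting measure
\[
\Xi_t:=\sum_{j=1}^J\delta_{\left(\theta^j_t,\ \beta f(\theta^j_t)-\beta f(\theta^1_t)\right)}\qquad\text{on }\R^d\times\R .
\]
Only differences of $\beta f$ appear, since \eqref{eq:sde} depends on $\beta$ and $f$ only through these. The total mass of $\Xi_t$ is $J$, and its first marginal is $J\rho^J_t$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\ge2$. There is a Borel map $\Phi$ from $I\times C(I;\R^d)$ to the finite measures on $\R^d\times\R$, depending only on $d$ and $I$, with the following property. For all $J$, $\beta$, $\lambda$, and all costs and initial laws satisfying Assumptions~\ref{asp:f} and~\ref{asp:init}, almost surely
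\[
\Xi_t=\Phi\big(t,\theta^1|_I\big)\qquad\text{for all }t\in I .
\]
The parameter $\lambda$, and $\beta\nabla f(\theta^1_t)$ for almost every $t\in I$, are also given by Borel maps of $(t,\theta^1|_I)$ that depend only on $d$ and $I$.
\end{theorem}

The proof has four steps.
\begin{enumerate}
\item Covariations with $\theta^1$ differentiate an observed function of the configuration with respect to $x^1$ (Lemma~\ref{lem:rules}).
\item Two such derivatives yield $\lambda$, $p$, $M$ and $C$, hence the weighted moments of degree at most two at inverse temperature $\beta$ (Proposition~\ref{prop:first}).
\item Covariations of these moments yield the same moments at $2\beta$, and inductively at $2^n\beta$ (Proposition~\ref{prop:double}).
\item As $n\to\infty$, the best hidden particle dominates. We subtract it and continue with the next one.
\end{enumerate}

\subsection{Observable quantities}
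\begin{definition}\label{def:obs}
Suppose that each model comes with a measurable process $(U_t)_{t\in I}$, with values in a fixed finite dimensional space. We call $U$ \emph{observable} if there is a Borel map $\Psi$ such that in every model, almost surely, $U_t=\Psi(t,\theta^1|_I)$ for almost every $t\in I$. A function $F$ of the configuration, which may depend on the model, is called observable if $F(\theta_t)$ is.
\end{definition}

A fixed Borel function of countably many observable quantities is observable. Proposition~\ref{prop:bracket} provides a second rule.

\begin{lemma}\label{lem:rules}
The matrix $A$ is observable. If $F$ and $G$ are observable and locally Lipschitz on $\cO$, then $\Gamma(F,G)$, $\nabla_1F$ and $\Gamma^\perp(F,G)$ are observable.
\end{lemma}

The output of this rule is in general not Lipschitz. Before applying the rule again, we must therefore eliminate the gradients $v_j$.

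\subsection{Recovering the weighted moments}
Set
\[
q:=\sqrt\kappa\,p,\qquad u:=\sqrt\kappa\,y,\qquad g:=p\,v_1 .
\]

\begin{lemma}\label{lem:deriv}
At a generic configuration, for all $e\in\R^d$,
\begin{align}
\partial_eA&=q\,(e\otimes u+u\otimes e)+(g\cdot e)\,(u\otimes u-A),\label{eq:dA}\\
\nabla_1q&=(\sqrt\kappa-q)\,g .\label{eq:dq}
\end{align}
\end{lemma}

The next lemma inverts \eqref{eq:dA} as far as we need.

\begin{lemma}\label{lem:invert}
Let $d\ge2$ and $A\succ0$. Suppose that two triples $(q,u,g)$ and $(q',u',g')$ in $(0,\infty)\times(\R^d\setminus\{0\})^2$ give the same right-hand side in \eqref{eq:dA} for all $e$. Then $q=q'$. If in addition $g$ and $g'$ are parallel, the triples coincide.
\end{lemma}

The quantity $q$ contains no gradient of $f$, so it can be differentiated once more. By \eqref{eq:dq} this supplies the direction of $g$, and we obtain the following.

\begin{proposition}\label{prop:first}
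The quantities $\lambda$, $p$, $v_1$, $M$ and $C$ are observable.
\end{proposition}

\subsection{Doubling the inverse temperature}
For $m\in\mathbb N$ we consider the moments of the hidden particles at inverse temperature $m\beta$,
\[
S_m(\varphi):=\sum_{j=2}^J\omega_j^m\,\varphi(x^j),\qquad\varphi\in\Pi_2,
\]
and the bilinear form $B_m(\varphi,\psi):=\Gamma^\perp(S_m(\varphi),S_m(\psi))$ on $\Pi_2$. The terms of $B_m(\varphi,\psi)$ that involve $\nabla f$ depend only on the product $\varphi\psi$. They cancel when we factor one polynomial in two different ways.

\begin{lemma}[Doubling identity]\label{lem:double}
Fix a generic configuration. If $\varphi,\psi,\tilde\varphi,\tilde\psi\in\Pi_2$ satisfy $\varphi\psi=\tilde\varphi\tilde\psi$, then
\[
B_m(\varphi,\psi)-B_m(\tilde\varphi,\tilde\psi)=S_{2m}\big(\nabla\varphi\cdot A\nabla\psi-\nabla\tilde\varphi\cdot A\nabla\tilde\psi\big).
\]
For $d\ge3$, the polynomials on the right span $\Pi_2$. For $d=2$, their span contains all affine functions and $z\mapsto z\cdot A^{-1}z$.
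\end{lemma}

In the plane, two moments are still missing. We obtain them from one more covariation with $\theta^1$.

\begin{proposition}\label{prop:double}
If $S_m$ is observable, then so is $S_{2m}$.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claims on $\lambda$ and $\beta\nabla f(\theta^1_t)$ are part of Proposition~\ref{prop:first}. For $\varphi\in\Pi_2$ we have
\[
S_1(\varphi)=p^{-1}\Big(\varphi(M)+\tfrac12\Tr(C\,\nabla^2\varphi)\Big)-\varphi(x^1),
\]
so $S_1$ is observable. By Proposition~\ref{prop:double}, $S_m$ is observable for all $m=2^n$.

At a generic configuration, let $k\in\{2,\dots,J\}$ be the index with the largest weight. Along $m=2^n\to\infty$,
\[
\omega_k=\lim S_m(1)^{1/m},\qquad \varphi(x^k)=\lim\omega_k^{-m}S_m(\varphi)\quad(\varphi\in\Pi_2).
\]
This gives the atom $(x^k,-\log\omega_k)$. Subtract $\omega_k^m\varphi(x^k)$ from $S_m(\varphi)$ for all $m$, and repeat until the remainder is zero. This happens after exactly $J-1$ steps. Adding the atom $(x^1,0)$, we obtain the counting measure as a fixed Borel function of $x^1$ and $(S_{2^n})_{n\ge0}$.

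By Lemma~\ref{lem:generic}, there is thus a Borel map $\Psi$, independent of the model, with $\Xi_t=\Psi(t,\theta^1|_I)$ for almost every $t\in I$, almost surely. Define $\Phi(t,\cdot)$ as the weak limit of the averages of $\Psi(s,\cdot)$ over $s\in I\cap[t-\frac1n,t+\frac1n]$, and as zero where the limit does not exist. Since $t\mapsto\Xi_t$ is weakly continuous, $\Phi$ has the stated property.
\end{proof}

\begin{remark}[Small ensembles]\label{rem:small}
The positions and cost differences can also be recovered for $3\le J\le d$, if Assumption~\ref{asp:f} holds and $\theta_0$ has a density. The particles then solve \eqref{eq:sde} within the affine hull $V$ of $\theta_0$, which has dimension $J-1\ge2$. The observer finds $V$ as the affine hull of the observed path.

For fixed $\alpha\in\R^J$ with $\sum_j\alpha_j=1$, the pair $(\sum_j\alpha_j\theta^j_0,\ \theta^2_0-\theta^1_0)$ has a density. Hence $\nabla f(\sum_j\alpha_j\theta_0^j)\cdot(\theta^2_0-\theta^1_0)$ exists and is nonzero almost surely. By Fubini's theorem, $f|_V$ almost surely satisfies Assumption~\ref{asp:f}. Theorem~\ref{thm:main} therefore applies conditionally on $\theta_0$, in orthonormal coordinates on $V$.
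\end{remark}

\section{Consequences, Stability and Sharpness}\label{sec:cons}
\subsection{Dependence between trajectories}
\begin{corollary}\label{cor:paths}
Consider a model with almost surely distinct initial positions, and regard the particles as elements of $C([0,T];\R^d)$ for some $T>0$.
\begin{enumerate}
\item[(i)] The pathwise empirical measure $\rho^J=\frac1J\sum_j\delta_{\theta^j}$ is almost surely a Borel function of $\theta^1$. If $\theta_0$ is exchangeable, then
\begin{equation}\label{eq:cond}
\mathrm{Law}(\theta^2\mid\theta^1)=\frac1{J-1}\sum_{j=2}^J\delta_{\theta^j},
\end{equation}
and the law of $(\theta^1,\theta^2)$ is singular with respect to the product of its marginals.
\item[(ii)] If $\theta_0$ is deterministic, then up to null sets
\[
\sigma(\theta^1_s:s\le t)=\sigma(W^1_s,\dots,W^J_s:s\le t)\qquad\text{for all }t\ge0 .
\]
\item[(iii)] If a second model has $(\tilde J,\tilde\lambda)\ne(J,\lambda)$, or $\tilde\beta\nabla\tilde f\ne\beta\nabla f$ almost everywhere, then the laws of $\theta^1$ in the two models are mutually singular.
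\end{enumerate}
\end{corollary}

Formula \eqref{eq:cond} explains why the reconstruction is compatible with propagation of chaos. Given the first trajectory, only the label of the second is uncertain, and a uniform choice among the $J-1$ known paths is weakly close to the law of \eqref{eq:mckean}. By (ii), the filtration of one particle is that of a Brownian motion of dimension $Jd$, whereas \eqref{eq:mckean} is driven by one of dimension $d$.

\subsection{Stability of the reconstruction}
For fixed $J$, finitely many doublings suffice. This leads to a stability estimate under a priori bounds. For $R\ge1$, let $\mathcal K_R(I)$ be the set of tuples $(\beta,\lambda,f,x)$, with $f\in C^2(\R^d)$ and a path $x:I\to\R^{Jd}$, such that:
\begin{enumerate}
\item[(a)] $\lambda\in[1/R,R]$, $|x_t|\le R$ and $|x_t-x_s|\le R|t-s|^{2/5}$ on $I$. The first and second derivatives of $\beta f$ are bounded by $R$ on the centered ball of radius $R+1$.
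\item[(b)] For $h=2^{-n}$ and $s<t$ with $s,t+h\in I$,
\[
\Big|\int_s^t\big(h^{-1}(x_{r+h}-x_r)^{\otimes2}-\bA(x_r)\big)\,\dd r\Big|\le Rh^{1/4}.
\]
\item[(c)] Along the path, the smallest eigenvalue of $A$ and the numbers $|v_1|$, $|y|$, $|2+v_1\cdot y|$ and $|\omega_i-\omega_j|$, $i\ne j$, are at least $1/R$.
\end{enumerate}
For two counting measures with $J$ atoms, $\mathrm{dist}$ denotes the largest distance between matched atoms, minimized over all matchings.

\begin{theorem}\label{thm:stable}
There are $K,\gamma>0$, depending only on $d$, $J$, $R$ and the length of $I$, such that any two elements of $\mathcal K_R(I)$ satisfy
\[
|\lambda-\tilde\lambda|+\sup_{t\in I}\mathrm{dist}(\Xi_t,\tilde\Xi_t)\le K\sup_{t\in I}|x^1_t-\tilde x^1_t|^\gamma .
\]
In a model with $f\in C^2(\R^d)$, there is almost surely an open set of times of full measure such that, for every compact interval $I$ in this set, $(\beta,\lambda,f,\theta|_I)\in\mathcal K_R(I)$ for some $R$.
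\end{theorem}

The two elements may have different costs. By the H\"older bound in (a), any element of $\mathcal K_R(I)$ that matches $x^1$ at $n+1$ equally spaced times covering $I$ reproduces the swarm with error $O(n^{-2\gamma/5})$.

\subsection{Necessity of the assumptions}
\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Let $f$ be locally Lipschitz and constant on some open ball. Let $J\ge\max(4,d+1)$, and let $\theta_0$ have a positive density. Then there is no $T>0$ for which $\rho^J_0$ is almost surely a Borel function of $\theta^1|_{[0,T]}$, even if this function may depend on all parameters.
\item[(ii)] The statement of Theorem~\ref{thm:main} is false for $d=1$.
\end{enumerate}
\end{proposition}

For a locally Lipschitz cost that is semialgebraic or real analytic, the set $\{\nabla f=0\}$ is either null or contains a ball. Within these classes, reconstruction for all ensemble sizes is therefore possible exactly when $f$ has no plateau.

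\section{Conclusion}
The covariance in the noise of \eqref{eq:sde} records the whole swarm in each trajectory. This holds at every finite ensemble size, although the trajectories are independent in the mean field limit.

Our stability exponent deteriorates with each doubling, and we do not claim a practical algorithm. We leave open the optimal exponent, the recovery of the positions alone for $d=1$, and the corresponding question for CBO with diagonal noise, to which the doubling identity does not apply.

\appendix
\section{Proofs of Section~\ref{sec:paths}}
\begin{proof}[Proof of Lemma~\ref{lem:nondeg}]
Let $\zeta^j:=\theta^j-\frac1J\sum_i\theta^i$ and $P:=\sum_j(\zeta^j)^{\otimes2}$. Then $\theta\in\cO$ if and only if $P\succ0$. The covariance $C$ is bounded by the weighted second moment about any point, and the normalized weights are at most one. Hence $C\preceq P$.

Since $\sum_j\zeta^j=0$, It\^o's formula gives
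\[
\dd P=\big(-2P+(J-1)A\big)\dd t+\sum_j\big(\zeta^j\otimes\sqrt A\,\dd W^j+\sqrt A\,\dd W^j\otimes\zeta^j\big).
\]
Up to the exit time from $\cO$ it follows that
\[
\dd\log\det P=\big(-2d+(J-d-2)\Tr(P^{-1}A)\big)\dd t+\dd L,\qquad \dd\langle L\rangle=4\Tr(P^{-1}A)\,\dd t,
\]
with a continuous local martingale $L$. As $0\le\Tr(P^{-1}A)\le\kappa d$, the process $\log\det P$ cannot tend to $-\infty$ in finite time. This proves the first claim.

On compact subsets of $\cO$ the coefficients are bounded and $\bA$ is uniformly positive definite. The second claim follows from Theorem~\ref{thm:elliptic}(i) by exhausting $\cO$ with compact sets.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
By Lemma~\ref{lem:nondeg} it suffices to show that almost every $x\in\cO$ is generic. We use repeatedly that the gradient of a locally Lipschitz function vanishes almost everywhere on each level set.

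By Rademacher's theorem and Assumption~\ref{asp:f}, almost everywhere all $v_j$ exist and are nonzero. The level sets of $f$ are null, so the weights are almost everywhere distinct by Fubini's theorem. The equation $y=0$ says that $x^1$ is the weighted mean of $x^2,\dots,x^J$, and so defines a null set.

Suppose that $E:=\{2+v_1\cdot y=0\}$ has positive measure. The affine function $\ell_1(z):=v_1\cdot(z-x^1)-2$ depends only on $x^1$. On $E$ we have $\ell_1(M)=0$, that is,
\begin{equation}\label{eq:E}
\sum_{j=1}^Je^{-\beta f(x^j)}\ell_1(x^j)=0 .
\end{equation}
The left-hand side is locally Lipschitz in $x^2$. Differentiating in this variable gives $v_1+\ell_1(x^2)v_2=0$ almost everywhere on $E$. In particular $\ell_1(x^2)\ne0$, and
\[
\ell_1(z)=\ell_1(x^2)\big(1-v_2\cdot(z-x^2)\big).
\]
Thus the hyperplane $H_1(x^1):=\{\ell_1=0\}$ equals the hyperplane $H_2(x^2):=\{z:v_2\cdot(z-x^2)=1\}$.

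Only countably many hyperplanes $H$ have a preimage $\{H_2=H\}$ of positive measure. By Fubini's theorem, $H_1(x^1)$ is one of them for almost every $x\in E$. Hence there are a fixed affine function $\ell$ and a set $E'\subset E$ of positive measure on which $\ell_1$ is a nonzero multiple of $\ell$.

On $E'$, equation \eqref{eq:E} holds with $\ell$ in place of $\ell_1$. We may now differentiate in $x^1$, and obtain $\nabla\ell+\ell(x^1)v_1=0$ almost everywhere on $E'$. The same relation then holds for $\ell_1$, where it reads $v_1-2v_1=0$. This contradicts $v_1\neq0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:collision}]
We adapt the classical logarithmic barrier for planar diffusions. Condition on $\theta_0$ and fix $i\ne j$. Let $\Delta(x)\in\R^2$ consist of two coordinates of $x^i-x^j$, chosen so that $\Delta(\theta_0)\neq0$. Let $a(x)$ be the corresponding $2\times2$ block of $A(x)$. The process $\Delta(\theta_t)$ has drift $-\Delta$ and covariation $2a\,\dd t$. By Lemma~\ref{lem:nondeg}, it suffices to show that it does not vanish before time $T$ and before $\theta$ leaves a given compact set $Q\subset\cO$.

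Extend $a^{-1}$ from $Q$ to a bounded, Lipschitz, uniformly positive definite function $b$ on $\R^{Jd}$. To do so, extend the entries and then project onto a convex set $\{c\,\Id\preceq\cdot\preceq K\,\Id\}$. With a smooth compactly supported probability density $\chi$, put
\[
\tilde b(x):=\int b\big(x+|\Delta(x)|z\big)\chi(z)\,\dd z .
\]
On $\{\Delta\ne0\}$ this function is smooth, and the usual mollifier estimates give
\[
|\tilde b-b|\le K|\Delta|,\qquad|\nabla\tilde b|\le K,\qquad|\nabla^2\tilde b|\le K/|\Delta| .
\]

Let $\mathcal L$ be the generator of \eqref{eq:sde}. For a constant $2\times2$ matrix $a\succ0$, the function $\log(\Delta\cdot a^{-1}\Delta)$ is annihilated by $\Tr(a\nabla_\Delta^2)$ away from zero. The three estimates above therefore imply, on $Q\cap\{\Delta\ne0\}$,
\[
\big|\mathcal L\log(\Delta\cdot\tilde b\Delta)\big|\le K/|\Delta| .
\]
A direct computation gives $\mathcal L|\Delta|\ge c/|\Delta|-|\Delta|$. For large $K'$, the function $V:=\log(\Delta\cdot\tilde b\Delta)+K'|\Delta|$ thus satisfies $\mathcal LV\ge-K$ on $Q\cap\{\Delta\ne0\}$.

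Moreover, $V$ is bounded above on $Q$, and $V\le2\log\varepsilon+K$ where $|\Delta|=\varepsilon$. By Dynkin's formula, the probability of reaching $\{|\Delta|=\varepsilon\}$ before time $T$ and before leaving $Q$ is $O(1/|\log\varepsilon|)$. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bracket}]
For \eqref{eq:increments}, we may stop the process and assume that its drift and its covariation density $a_r$ are bounded. The drift contributes $O(h^{1/2})$ to $D_h$, uniformly, and so does not affect either claim. We thus assume that $\theta-\theta_0$ is a martingale for the filtration $(\mathcal F_r)$ generated by $\theta_0$ and the Brownian motions. The Burkholder--Davis--Gundy inequality gives $\E[|D_h(r)|^8\mid\mathcal F_r]\le K$.

Let $\eta_r$ be a jointly measurable version of either
\[
|D_h(r)|^4-\E\big[|D_h(r)|^4\mid\mathcal F_r\big]\qquad\text{or}\qquad D_h(r)^{\otimes2}-\frac1h\int_r^{r+h}a_s\,\dd s .
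\]
For each $r\in[0,h)$, the sequence $(\eta_{r+kh})_{k\ge0}$ consists of martingale differences with bounded second moments. Since
\[
\int_0^t\eta_r\,\dd r=\int_0^h\sum_{k:\,r+kh\le t}\eta_{r+kh}\,\dd r,
\]
the inequalities of Minkowski and Doob show that $\sup_{t\le T}|\int_0^t\eta_r\,\dd r|$ has $L^2$ norm at most $Kh^{1/2}$. By the Borel--Cantelli lemma, this supremum is almost surely $O(h^{1/4})$ along $h=2^{-n}$. Replacing $h^{-1}\int_r^{r+h}a_s\,\dd s$ by $a_r$ changes the time integral by $O(h)$. This proves \eqref{eq:increments}.

We now argue on a single path. By \eqref{eq:increments}, $D_h^{\otimes2}$ is bounded in $L^2(0,T)$ and converges weakly to $\bA(\theta_\cdot)$. The functions $F$ and $G$ are Lipschitz near the compact set $\theta([0,T+1])\subset\cO$. By Rademacher's theorem and Lemma~\ref{lem:nondeg}, they are differentiable at $\theta_r$ for almost every $r$. Hence
\[
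h^{-1/2}\big(F(\theta_{r+h})-F(\theta_r)\big)=\nabla F(\theta_r)\cdot D_h(r)+\varepsilon^F_h(r)\,|D_h(r)|,
\]
where $\varepsilon_h^F$ is uniformly bounded and tends to zero almost everywhere. The same holds for $G$.

In \eqref{eq:bracket}, the terms that contain an error are bounded by
\[
K\big(\|\varepsilon^F_h\|_{L^2(0,T)}+\|\varepsilon^G_h\|_{L^2(0,T)}\big)\|D_h\|_{L^4(0,T)}^2,
\]
which tends to zero by dominated convergence. The remaining term is $\int_s^t\nabla F\cdot D_h^{\otimes2}\nabla G\,\dd r$. By weak convergence it tends to $\int_s^t\Gamma(F,G)(\theta_r)\,\dd r$.
\end{proof}

\section{Proofs of Section~\ref{sec:rec}}
\begin{proof}[Proof of Lemma~\ref{lem:rules}]
For $s<t$ in the interior of $I$ and small $h$, the integral on the left of \eqref{eq:bracket} depends only on the values of $F(\theta)$ and $G(\theta)$ at almost all times in $I$. Pass to the limit in $h$, take $t=s+1/n$, multiply by $n$ and let $n\to\infty$. By Lebesgue's differentiation theorem, the result is $\Gamma(F,G)(\theta_s)$ for almost every $s$. These operations do not depend on the model. They preserve Borel measurability if undefined integrals and limits are set to zero. Hence $\Gamma(F,G)$ is observable.

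The coordinates $x^1_a$ of the first particle are observable, and
\[
\Gamma(x^1_a,x^1_b)=A_{ab},\qquad\Gamma(F,x^1_a)=(A\nabla_1F)_a,\qquad\Gamma^\perp(F,G)=\Gamma(F,G)-\nabla_1F\cdot A\nabla_1G .
\]
Since $A$ is invertible on $\cO$, the remaining claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deriv}]
Let $\pi(\varphi):=p\sum_j\omega_j\varphi(x^j)$ be the weighted average of a fixed smooth function $\varphi$. The quotient rule gives
\[
\partial_ep=p(1-p)\,v_1\cdot e,\qquad
\partial_e\pi(\varphi)=p\,\nabla\varphi(x^1)\cdot e+p\,(v_1\cdot e)\big(\varphi(x^1)-\pi(\varphi)\big).
\]
The first identity is \eqref{eq:dq}. Apply the second to $\varphi(z)=(z-M)^{\otimes2}$. The variation of $M$ contributes nothing, because $\pi(z-M)=0$. We get
\[
\partial_eC=p\,(e\otimes y+y\otimes e)+p\,(v_1\cdot e)(y\otimes y-C),
\]
and multiplication by $\kappa$ yields \eqref{eq:dA}.
\end{proof}

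\begin{proof}[Proof of Lemma~\ref{lem:invert}]
Put $w:=qu-q'u'$, $Q:=A-u\otimes u$ and $Q':=A-u'\otimes u'$. The hypothesis reads
\begin{equation}\label{eq:two}
e\otimes w+w\otimes e=(g\cdot e)\,Q-(g'\cdot e)\,Q'\qquad\text{for all }e\in\R^d .
\end{equation}

Suppose first that some $e\ne0$ is orthogonal to both $g$ and $g'$. This is the case if $d\ge3$ or if $g$ and $g'$ are parallel. Then \eqref{eq:two} gives $w=0$, so $u'$ is a positive multiple of $u$. Evaluate the quadratic forms in \eqref{eq:two} at a vector $z\ne0$ orthogonal to $u$. This gives $((g-g')\cdot e)\,z\cdot Az=0$ for all $e$, hence $g=g'$. As $g\neq0$, we get $Q=Q'$. Therefore $u=u'$ and $q=q'$.

Otherwise, $g$ and $g'$ are linearly independent. Evaluate the quadratic forms in \eqref{eq:two} at a vector $z\neq0$ orthogonal to $w$. This gives $(z\cdot Qz)\,g=(z\cdot Q'z)\,g'$, so both coefficients vanish:
\[
(u\cdot z)^2=(u'\cdot z)^2=z\cdot Az>0 .
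\]
Since $q\,u\cdot z=q'\,u'\cdot z$ and $q,q'>0$, we conclude that $q=q'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
The matrix $A$ is observable and locally Lipschitz, so $\nabla_1A$ is observable. At generic configurations $u\ne0$ and $g\neq0$. By \eqref{eq:dA} and Lemma~\ref{lem:invert}, $q$ is then a function of $(A,\nabla_1A)$ that depends only on $d$. This function has a semialgebraic graph and is therefore Borel. By Lemma~\ref{lem:generic}, $q$ is observable.

As $q$ is locally Lipschitz, $\nabla_1q$ is observable too. By \eqref{eq:dq} it is a positive multiple of $g$. The second part of Lemma~\ref{lem:invert} shows that $u$ and $g$ are semialgebraic functions of $(A,\nabla_1A,\nabla_1q)$, so they are observable. Finally,
\[
\sqrt\kappa=q+\frac{|\nabla_1q|}{|g|},\qquad p=\frac q{\sqrt\kappa},\qquad v_1=\frac gp,\qquad M=x^1-\frac u{\sqrt\kappa},\qquad C=\frac A\kappa . \qedhere
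\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:double}]
For $j\ge2$ we have $\nabla_jS_m(\varphi)=\omega_j^m\big(\nabla\varphi(x^j)+m\varphi(x^j)v_j\big)$. Therefore
\[
B_m(\varphi,\psi)=\sum_{j=2}^J\omega_j^{2m}\Big[\nabla\varphi\cdot A\nabla\psi+m\,v_j\cdot A\nabla(\varphi\psi)+m^2\,\varphi\psi\;v_j\cdot Av_j\Big](x^j).
\]
The last two terms depend only on $\varphi\psi$, which proves the identity.

The configuration is fixed, so $B_m$ is a fixed bilinear form and $A$ a fixed matrix. Let $\xi_1,\dots,\xi_d$ be the components of the linear map $z\mapsto A^{-1/2}z$, so that $\nabla\xi_a\cdot A\nabla\xi_b=\delta_{ab}$. For distinct indices $a,b,c$ we use the following factorizations:
\[
\begin{array}{c|c|c}
(\varphi,\psi)&(\tilde\varphi,\tilde\psi)&\nabla\varphi\cdot A\nabla\psi-\nabla\tilde\varphi\cdot A\nabla\tilde\psi\\\hline
(\xi_a,\ \xi_a)&(1,\ \xi_a^2)&1\\
(\xi_b,\ \xi_a\xi_b)&(\xi_a,\ \xi_b^2)&\xi_a\\
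(\xi_a\xi_b,\ \xi_a\xi_b)&(\xi_a^2,\ \xi_b^2)&\xi_a^2+\xi_b^2\\
(\xi_a\xi_c,\ \xi_b\xi_c)&(\xi_a\xi_b,\ \xi_c^2)&\xi_a\xi_b
\end{array}
\]
For $d=2$, the first three rows give the claim. For $d\ge3$, the sums $\xi_a^2+\xi_b^2$ span all the squares $\xi_a^2$, so the four rows span $\Pi_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:double}]
Apply Lemma~\ref{lem:rules} to the locally Lipschitz functions $S_m(\varphi)$, with $\varphi$ in the monomial basis of $\Pi_2$. This shows that the form $B_m$ is observable. For $d\ge3$, the table above expresses $S_{2m}$ as a continuous function of $(A,B_m)$, and we are done.

Let $d=2$. The table shows that $S_{2m}$ is observable on affine functions, and that
\[
U:=\Tr(A^{-1}\Sigma),\qquad\text{where }\Sigma:=\sum_{j=2}^J\omega_j^{2m}(x^j)^{\otimes2},
\]
is observable. It remains to find $\Sigma$. The function $U$ is locally Lipschitz on $\cO$, so $\nabla_1U$ is observable. With $X:=A^{-1}\Sigma A^{-1}$ we have
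\[
\Tr(AX)=U,\qquad\Tr\big((\partial_eA)X\big)=-\partial_eU-2m\,(v_1\cdot e)\,U .
\]
The right-hand sides are observable by Proposition~\ref{prop:first}. It thus suffices to show that, at a generic configuration, $A$ and the matrices $\partial_eA$ span the symmetric $2\times2$ matrices.

By \eqref{eq:dA},
\[
\partial_eA+(g\cdot e)A=q\,(e'\otimes u+u\otimes e'),\qquad e':=e+\tfrac12(v_1\cdot e)\,y .
\]
The map $e\mapsto e'$ has determinant $1+\frac12v_1\cdot y\ne0$. As $u\ne0$, the matrices on the right fill the two-dimensional space of symmetric matrices whose quadratic form vanishes on $u^\perp$. The positive definite matrix $A$ is not in this space. Hence the linear system determines $X$, and with it $\Sigma$, as a Borel function of observable quantities.
\end{proof}

\section{Proofs of Section~\ref{sec:cons}}
\begin{proof}[Proof of Corollary~\ref{cor:paths}]
(i) By Theorem~\ref{thm:main}, the flow $(\rho_t^J)_{t\le T}$ is a Borel function of $\theta^1$. A family of $J$ continuous paths that never meet, ordered lexicographically by starting points, is determined by its flow of empirical measures. The inverse of this injective Borel map is Borel by the Lusin--Souslin theorem. Together with Lemma~\ref{lem:collision}, this proves the first claim.

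If $\theta_0$ is exchangeable, so are the trajectories. For bounded measurable $\phi$ we then have
\[
\E[\phi(\theta^2)\mid\theta^1]=\E\Big[\frac1{J-1}\sum_{j\ge2}\phi(\theta^j)\,\Big|\,\theta^1\Big].
\]
The sum is a function of $\theta^1$, which gives \eqref{eq:cond}.

Under the joint law, the second path is an atom of the measure reconstructed from the first. Under the product law, we can realize the second path as the particle $\hat\theta^2$ of an independent copy of the system. Its covariation with each $\theta^j$ vanishes, while the quadratic variation of $\theta^j$ does not. So almost surely $\hat\theta^2$ is not one of the atoms, and the two laws are singular.

(ii) Fix $t>0$ and apply (i) with $T=t$. The starting points identify the labels, so all paths $\theta^j|_{[0,t]}$ are functions of $\theta^1|_{[0,t]}$. The same then holds for
\[
W^j_s=\int_0^sA(\theta_r)^{-1/2}\big(\dd\theta^j_r+(\theta^j_r-M(\theta_r))\,\dd r\big),\qquad s\le t .
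\]
The reverse inclusion holds because the solution is strong.

(iii) The maps of Theorem~\ref{thm:main} are the same for both models. If $(J,\lambda)\ne(\tilde J,\tilde\lambda)$, they almost surely return different constants. In the other case, consider the event that the reconstructed gradient equals $\tilde\beta\nabla\tilde f(\theta^1_t)$ for almost every $t$. It has probability one in the second model, and by Lemma~\ref{lem:nondeg} probability zero in the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $\varepsilon:=\sup_I|x^1-\tilde x^1|$. Call a quantity \emph{stable} if its values for the two elements differ by at most $K\varepsilon^\gamma$ on $I$, with constants $K,\gamma>0$ as in the statement. We show that the two kinds of steps in the reconstruction preserve stability, and that finitely many steps suffice.

{\bf 1. Covariations.} Let $F$ and $G$ be among the components of $x^1$, $A$, $q$, $S_m$ and the functions $U$ from the proof of Proposition~\ref{prop:double}, with $m\le2^{2J-3}$. By (a) and (c), their $C^2$ norms are bounded on a neighborhood of fixed size of the path.

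Let $h=2^{-n}$ be small and $\delta:=h^{1/8}$. Given $t\in I$, choose $s$ with $t\in[s,s+\delta+h]\subset I$, and set
\[
Q_h:=\frac1{\delta h}\int_s^{s+\delta}\big(F(x_{r+h})-F(x_r)\big)\big(G(x_{r+h})-G(x_r)\big)\,\dd r .
\]
By (a) and the mean value theorem,
\[
F(x_{r+h})-F(x_r)=\nabla F(x_t)\cdot(x_{r+h}-x_r)+O\big(\delta^{2/5}|x_{r+h}-x_r|\big),
\]
and likewise for $G$. By (a) and (b),
\[
\frac1{\delta h}\int_s^{s+\delta}(x_{r+h}-x_r)^{\otimes2}\,\dd r=\bA(x_t)+O\big(\delta^{2/5}+h^{1/4}/\delta\big).
\]
Hence $|Q_h-\Gamma(F,G)(x_t)|\le Kh^{1/20}$.

Suppose that $F$ and $G$ differ between the two elements by at most $\varepsilon'$. Then $|Q_h-\tilde Q_h|\le K\varepsilon'/h$. For small $\varepsilon'$ we choose $h$ of order $\sqrt{\varepsilon'}$, and find that $\Gamma(F,G)$ differs by at most $K(\varepsilon')^{1/40}$. For other $\varepsilon'$ this holds by boundedness. So $\Gamma(F,G)$ is stable whenever $F$ and $G$ are.

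{\bf 2. Algebraic steps.} The vector $z=(\lambda,(x^j,\omega_j,v_j)_{j\le J})$ lies in the compact semialgebraic set $Z$ defined by (c) and by
\[
\lambda\in[1/R,R],\qquad|x|\le R,\qquad|v_j|\le R,\qquad\omega_1=1,\qquad e^{-2R^2}\le\omega_j\le e^{2R^2}.
\]
Every quantity used in Section~\ref{sec:rec} to compute the $S_m$, including the derivatives, is a continuous semialgebraic function of $z$.

Each step other than a covariation asserts that one such function $\Psi_2$ is determined by another, $\Psi_1$. Its proof uses only the explicit formulas and the nondegeneracy in (c). Thus $\Psi_1(z)=\Psi_1(\tilde z)$ implies $\Psi_2(z)=\Psi_2(\tilde z)$ for all $z,\tilde z\in Z$. Theorem~\ref{thm:loj}, applied on $Z\times Z$, gives
\[
|\Psi_2(z)-\Psi_2(\tilde z)|\le K|\Psi_1(z)-\Psi_1(\tilde z)|^{\gamma'}
\]
for some $\gamma'>0$. So these steps preserve stability as well. We conclude that $\lambda$ and $S_{2^n}$, $0\le n\le2J-3$, are stable.

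{\bf 3. Finitely many moments suffice.} Suppose that these $2J-2$ functionals agree at $z,\tilde z\in Z$. The hidden weights of $z$ and $\tilde z$ together take $k\le2J-2$ distinct positive values $\alpha_1,\dots,\alpha_k$. By Descartes' rule of signs, a nonzero polynomial with at most $k$ terms has at most $k-1$ positive roots. Hence the matrix $(\alpha_i^{2^n})_{0\le n<k,\,1\le i\le k}$ is invertible, and
\[
\sum_{j\ge2:\ \omega_j=\alpha_i}(1,x^j)=\sum_{j\ge2:\ \tilde\omega_j=\alpha_i}(1,\tilde x^j)\qquad\text{for each }i .
\]
By (c), each sum has at most one term. So the sets $\{(x^j,\omega_j)\}_{j\ge2}$ and $\{(\tilde x^j,\tilde\omega_j)\}_{j\ge2}$ agree.

Their matching distance is a continuous semialgebraic function on $Z\times Z$, so Theorem~\ref{thm:loj} applies once more. Since the logarithm is Lipschitz on $[e^{-2R^2},e^{2R^2}]$, the stability estimate follows.

{\bf 4. Sample paths.} If $f\in C^2(\R^d)$, the generic configurations form an open set. By Lemma~\ref{lem:generic}, the times $t>0$ at which $\theta_t$ is generic form an open set of full measure. On a compact interval in this set, (c) holds for large $R$ by continuity. Condition (b) follows from \eqref{eq:increments}. Condition (a) holds because It\^o processes with locally bounded coefficients are locally H\"older continuous of every order below $1/2$.
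\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) Let $O$ be the linear map of $\R^{Jd}$ that reflects $x^2,x^3,x^4$ through their barycenter,
\[
(Ox)^j=\tfrac23(x^2+x^3+x^4)-x^j\qquad(j=2,3,4),
\]
and fixes the other particles. It is orthogonal, and it preserves $\sum_{j=2}^4x^j$ and $\sum_{j=2}^4(x^j)^{\otimes2}$.

Let $\mathcal U$ be the nonempty open set of $x\in\cO$ for which the six points $x^j$, $(Ox)^j$, $j=2,3,4$, lie in the ball where $f$ is constant. On $\mathcal U$ we have $M(Ox)=M(x)$ and $A(Ox)=A(x)$. Let $\tilde\theta$ solve \eqref{eq:sde} with initial value $O\theta_0$ and Brownian motion $OW$. By pathwise uniqueness, $\tilde\theta=O\theta$ until $\theta$ leaves $\mathcal U$. By Theorem~\ref{thm:elliptic}(ii), the event that $\theta_t\in\mathcal U$ for all $t\le T$ has positive probability. On this event $\tilde\theta^1=\theta^1$ on $[0,T]$.

Both $\theta_0$ and $O\theta_0$ have positive densities, so the laws of $\theta$ and $\tilde\theta$ are equivalent. A function that almost surely recovers $\rho^J_0$ from $\theta^1$ thus also recovers $\tilde\rho^J_0$ from $\tilde\theta^1$. It would follow that $\rho^J_0=\tilde\rho^J_0$ with positive probability. But a point reflection that permutes three distinct points fixes one of them. Almost surely none of $\theta^2_0,\theta^3_0,\theta^4_0$ is their barycenter, which is a contradiction.

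(ii) Take $d=1$, $J=2$, $\theta_0=(0,1)$, and the two costs $f(z)=z$ and $f(z)=-z$. For two particles, $C=p(1-p)(x^1-x^2)^2$. Changing the sign of $f$ exchanges $p$ and $1-p$, so the two systems have the same diffusion matrix.

By Girsanov's theorem, their laws on a bounded time interval are equivalent up to the exit time from any compact subset of $\cO$. By Lemma~\ref{lem:nondeg}, they are equivalent on the whole interval. A map as in Theorem~\ref{thm:main} would then assign to the second particle both cost differences $\beta(\theta^2_t-\theta^1_t)$ and $-\beta(\theta^2_t-\theta^1_t)$. This is impossible, since $\theta^1_t\neq\theta^2_t$.
\end{proof}

\section{Additional results used in the proofs}
\begin{theorem}[{\cite[Chapter~2]{krylov}, \cite[Section~I.8]{bass}}]\label{thm:elliptic}
Let $\dd X_t=b(X_t)\,\dd t+\sigma(X_t)\,\dd W_t$ in $\R^n$. Let $D$ be a bounded open set on which $b$ and $\sigma$ are bounded and $\sigma\sigma^\top$ is uniformly positive definite. Let $X_0\in D$, let $\tau$ be the exit time from $D$, and let $T>0$.
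\begin{enumerate}
\item[(i)] There is $K>0$ such that $\E\int_0^{\tau\wedge T}|\phi(X_t)|\,\dd t\le K\|\phi\|_{L^n(D)}$ for all Borel functions $\phi$.
\item[(ii)] $\mathbb P(\tau>T)>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[{\L ojasiewicz inequality, \cite[Section~2.6]{bcr}}]\label{thm:loj}
Let $\phi$ and $\psi$ be continuous semialgebraic real functions on a compact semialgebraic set. If $\psi$ vanishes wherever $\phi$ does, then $|\psi|\le K|\phi|^\gamma$ for some $K,\gamma>0$.
\end{theorem}

\end{document}
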